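\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\hz}{\hat{\mathbf{z}}}
\newcommand{\res}{\boldsymbol{\rho}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Recurrent Neural Networks \\ Inverting Backward Propagation Through Time in Matrix Form}
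\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we show that backward propagation through time (BPTT) can be inverted. The gradient of a recurrent layer with $m$ neurons is a rank-$t$ matrix, and we obtain from it a closed form expression that replays all $t \le m$ real valued inputs, exactly and in order. The result holds for every input sequence and almost all weights of smooth recurrent (RNN), long short-term memory (LSTM) and gated recurrent unit (GRU) networks. For RNNs the threshold $t=m$ is sharp. Also, for logistic and $\tanh$ networks we show that one Gauss--Newton correction per time step keeps errors from accumulating. Finally, we recover a mini-batch of $r$ sequences in polynomial time, using width $O(r^{3}t)$ for logistic and $\tanh$ networks and $O(rt+r^{2})$ for random ReLU networks. The last bound is optimal up to a constant when $t \ge r$.
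\end{abstract}

\section{Introduction}

Recurrent neural networks have been used to model sequences since the 1980s, first with simple cells \cite{Elman} and later with gated LSTM and GRU cells \cite{Cho,LSTM}. They are usually trained with gradients computed by BPTT \cite{Werbos}. Naumov \cite{Naumov} wrote this process in matrix form and pointed out that $r$ sequences of $t$ time steps produce a weight update of rank at most $rt$. In his expressions the gradients of the input weights $W$, feedback weights $U$ and bias $\vb$ all have the same left factor.
\par
The right factor contains the data, and therefore it is natural to ask whether it can be computed from the product. This problem is called \textit{gradient inversion}. It matters in federated learning, where the participants keep their data and share their updates \cite{McMahan}. We consider an observer who knows the weights and sees one update, but does not choose the weights. A low rank matrix determines its factors only up to an invertible $rt \times rt$ matrix, and the difficulty lies in removing this ambiguity.
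\par
For a feedforward network and a single sample there is nothing to remove, because the input is a ratio of weight and bias gradients \cite{Geiping,Phong}. Mini-batches are commonly attacked by heuristic gradient matching \cite{Geiping,Zhu}. Tensor decomposition gives provable approximate recovery for two-layer networks \cite{Wang}, and lattice methods have been applied to a model with a binary left factor \cite{Li}.
\par
The closest results to ours use the low rank directly. SPEAR \cite{SPEAR} recovers a mini-batch of a feedforward ReLU network exactly, in time exponential in the rank. DAGER \cite{DAGER} recovers text from transformer gradients by testing which members of a finite vocabulary lie in the span of the gradient. For recurrent networks the evidence has pointed the other way. The study \cite{TS} of real valued time series found GRU networks harder to invert than fully connected ones, and attributed this to the many-to-one map from input sequences to hidden states. We are not aware of an earlier recovery guarantee for real valued sequences in recurrent networks.
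\par
We will see that recurrence makes inversion easier. The hidden state is stored in the gradient next to the following input, and it can be used as a key to retrieve that input.

\section{Contributions}

First, we show that for a single sequence the gradients $G_w$, $G_u$ and $G_b$ of the first layer determine the inputs $\vx_s$ through
\begin{equation}
\vx_{s} = L \begin{bmatrix} \vz_{s-1} \\ 1 \end{bmatrix}, \qquad L = \left( [G_u,G_b]^{+} G_w \right)^{T}
\label{replay}
\end{equation}
where $^{+}$ denotes the pseudo-inverse, $\vz_0=\mathbf{0}$, and the state $\vz_s$ is obtained from $\vx_s$ by forward propagation. This holds for $t \le m$, every input and almost all weights of smooth simple, LSTM and GRU cells (Theorem \ref{thm_replay}). The inputs and outputs may be scalars, the targets are not needed, and the cost is of the same order as that of BPTT. The same formula inverts an entire run of truncated BPTT from the initial and final weights (Corollary \ref{cor_run}).
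\par
Then, we show that for simple cells the threshold $t=m$ is sharp in every input dimension (Theorem \ref{thm_sharp}). For one layer with a scalar input and $m$ outputs the transition is abrupt. The gradient of the layer determines the input if $t \le m$, and it is consistent with almost every input if $t \ge m+2$.
\par
Also, notice that \eqref{replay} is a recursion, which could amplify an error in the gradient exponentially in $t$. For logistic and $\tanh$ cells we give a corrected recursion whose amplification is polynomial. It applies to arbitrary weights with a small random perturbation, provided that the right factor is polynomially conditioned and the neurons are not saturated (Theorem \ref{thm_stable}).
\par
Finally, we recover mini-batches from the gradients of two stacked layers, in polynomial time and exact arithmetic. The required width is
\begin{equation}
m \ge (r+2)^{2}\, rt \qquad \text{and} \qquad m \ge c \left( rt + r^{2}/\delta \right)
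\end{equation}
for logistic or $\tanh$ networks with almost all weights (Theorem \ref{thm_smooth}) and for ReLU networks with Gaussian weights and at least $r$ outputs (Corollary \ref{cor_gauss}), respectively. Here, the first inputs of the sequences are affinely independent and $\delta$ is their separation. The later inputs are arbitrary. By Theorem \ref{thm_sharp}, no result that covers all input dimensions can go below $m=rt$.
\par
Several of our tools are borrowed. The matrix $L$ turns out to be the pseudo-inverse rule for associative memories \cite{Personnaz}, which is normally built from the data, while here it is read off the gradient. We also use Gaussian conditioning \cite{Bolthausen}, simultaneous diagonalization \cite{Leurgans}, and linearization of polynomial equations. Linearization has been used to find rank-$1$ matrices in a subspace \cite{JLV} and to isolate ReLU neurons \cite{Ge}.

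\section{Recurrent Neural Network (RNN)}

We use the stacked recurrent layers of \cite{Naumov}, followed by an affine output layer. There are $l$ recurrent layers of width $m$, with $n$ inputs and $M$ outputs. A mini-batch has $N=rt$ positions $p=(i,s)$, for sequences $i=1,...,r$ and time steps $s=1,...,t$. We write $p^{\pm}=(i,s \pm 1)$, and we identify $p$ with $s$ when $r=1$.
\par
We denote by $\circ$ the component-wise product, by $\sigma_j$ the $j$-th largest singular value and by $\|.\|$ the $2$-norm. Also, $\hz=(\vz;1)$ is the vector $\vz$ with a $1$ appended. The \textit{parameters} are all weights and biases. ``Almost all'' refers to Lebesgue measure, and the exceptional set may depend on the data. We will often use the fact that a real analytic function on $\R^{d}$ that is nonzero at one point is nonzero almost everywhere.

\subsection{Forward Propagation}
Let $\vz_p^{(0)}=\vx_p$ be the inputs and $\vz_{(i,0)}^{(k)}=\mathbf{0}$ the initial states. A layer $k$ of \textit{simple cells} computes
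\begin{equation}
\va_p^{(k)} = \left( \vz_p^{(k-1)}; \vz_{p^-}^{(k)}; 1 \right), \qquad
\vy_p^{(k)} = \Theta^{(k)} \va_p^{(k)}, \qquad
\vz_p^{(k)} = \vf(\vy_p^{(k)})
\label{forward}
\end{equation}
where $\Theta^{(k)}=[W^{(k)},U^{(k)},\vb^{(k)}]$ and $\vf$ applies the activation $f$ to each component. Gated cells replace the last equation by
\begin{eqnarray}
\text{LSTM:} && \vc_p = \boldsymbol{\gamma}_1 \circ \vc_{p^-} + \boldsymbol{\gamma}_2 \circ \tanh \vy_p, \qquad \vz_p = \boldsymbol{\gamma}_3 \circ \tanh \vc_p \\
\text{GRU:} && \vz_p = \text{sig}(\vy_p) \circ \vz_{p^-} + (1-\text{sig}(\vy_p)) \circ \vc_p
\end{eqnarray}
Here, sig is the logistic function and each gate $\boldsymbol{\gamma}_j=\text{sig}(\Theta_j\va_p)$ has its own parameters. The LSTM memory $\vc$ starts at zero. The GRU candidate is $\vc_p=\tanh(W'\vz_p^{(k-1)}+U'(\boldsymbol{\gamma}_1 \circ \vz_{p^-})+\vb')$.
\par
Given targets $\vz_p^{*}$ and a starting time $s_0 \le t$, the loss is
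\begin{equation}
\mathcal{E} = \frac{1}{2}\sum_{p} \|\res_p\|^{2}, \qquad \res_p = C\vz_p^{(l)}+\vd-\vz_p^{*} \ \text{ if } s \ge s_0, \qquad \res_p=\mathbf{0} \ \text{ otherwise}
\end{equation}

\subsection{Backward Propagation (Through Time)}
Let $\vv_p^{(k)}$ be the gradient of $\mathcal{E}$ with respect to $\vy_p^{(k)}$, including its effect on all later steps and higher layers. Let $X$, $A^{(k)}$, $Y^{(k)}$, $Z^{(k)}$ and $V^{(k)}$ be the matrices whose $N$ columns are the corresponding vectors. The following is the factorization of \cite{Naumov}, stated for the total loss.

\begin{Lemma}
The gradient of $\mathcal{E}$ with respect to $\Theta^{(k)}$ is
\begin{equation}
G^{(k)} = [G_w^{(k)},G_u^{(k)},G_b^{(k)}] = V^{(k)} A^{(k)^{T}}
\label{factor}
\end{equation}
Also, for simple cells we have
\begin{equation}
\vv_p^{(k)} = D_p^{(k)} \left( \vg_p^{(k)} + \vu_p^{(k)} \right), \qquad D_p^{(k)}=\diag(\vf'(\vy_p^{(k)}))
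\label{backward}
\end{equation}
where $\vg_p^{(l)}=C^{T}\res_p$ and $\vg_p^{(k)}=W^{(k+1)^{T}}\vv_p^{(k+1)}$ for $k<l$, while $\vu_p^{(k)}=U^{(k)^{T}}\vv_{p^+}^{(k)}$ for $s<t$ and $\vu_p^{(k)}=\mathbf{0}$ for $s=t$.
\end{Lemma}

\begin{proof}
The matrix $\Theta^{(k)}$ enters the computation only through the products $\Theta^{(k)}\va_p^{(k)}$, and by the chain rule each of them contributes $\vv_p^{(k)}\va_p^{(k)^{T}}$. In a simple cell, $\vz_p^{(k)}$ is used only by the next layer at position $p$ and by the same layer at position $p^+$, which gives \eqref{backward}.
\end{proof}

\subsection{Rank of the Factors}
The columns of $A$ depend on the matrix $\Theta$ that multiplies them. We handle this dependence with the following standard form of Gaussian conditioning. A \textit{standard Gaussian} matrix has independent $\mathcal{N}(0,1)$ entries.

\begin{Lemma} \label{lem_cond}
Let $\Theta=\Theta_0+\nu\Xi$, where $\Xi$ is standard Gaussian with $m$ rows and at least $N$ columns. Let $\vy_p=\Theta\va_p$ for $p=1,...,N$, where $\va_p$ is a measurable function of $\vy_1,...,\vy_{p-1}$. Then,
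\begin{enumerate}
\item[(a)] $\Xi A=\Gamma R$, where $\Gamma$ is an $m \times N$ standard Gaussian matrix and $R^{T}R=A^{T}A$.
\item[(b)] If $\va_1,...,\va_p$ are linearly independent, then given the past $\vy_p$ is Gaussian with covariance $\nu^{2}\Delta_p^{2}I$, where $\Delta_p$ is the distance from $\va_p$ to the span of its predecessors. On the set where $A=A(Y)$ has rank $N$, the matrix $Y$ has density
\begin{equation}
(2\pi\nu^{2})^{-mN/2} \det(A^{T}A)^{-m/2} \exp\left( -\|(Y-\Theta_0A)A^{+}\|_F^{2}/2\nu^{2} \right)
\label{density}
\end{equation}
\item[(c)] Given $Y$ in this set, $\Xi(I-AA^{+})$ is distributed as $\Xi'(I-AA^{+})$ for an independent standard Gaussian $\Xi'$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $A=QR$ be obtained by the Gram--Schmidt process, taking any new orthogonal unit vector when $\Delta_p=0$. Let $\Gamma=\Xi Q$. Column $p$ of $Q$ is a function of the first $p-1$ columns of $\Gamma$ and is orthogonal to the earlier columns of $Q$. By induction and rotation invariance, $\Gamma$ is standard Gaussian, and given $\Gamma$ the matrix $\Xi$ is still standard Gaussian on $\range(Q)^{\perp}$. This gives (a) and (c). Also, $\vy_p$ is a function of the past plus $\nu\Delta_p$ times column $p$ of $\Gamma$. We obtain \eqref{density} by multiplying the conditional densities, because $\prod_p \Delta_p^{2}=\det(A^{T}A)$ and $\nu\|\Gamma\|_F=\|(Y-\Theta_0A)A^{+}\|_F$.
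\end{proof}

\begin{Lemma} \label{lem_rank}
Let the network have simple cells, and fix a mini-batch whose first inputs $\vx_{(1,1)},...,\vx_{(r,1)}$ are affinely independent. Consider one of the following cases.
\begin{enumerate}
\item[(S)] The activation is logistic or $\tanh$, and $m \ge 2N$.
\item[(R)] The activation is ReLU, and we consider only parameters for which every $\vy_p^{(k)}$ has at least $2N$ positive entries. If $M<r$, we also require the $r$ vectors $\vf'(\vy_{(i,t)}^{(l)})$ to be linearly independent.
\end{enumerate}
Then, for almost all such parameters, $A^{(k)}$, $Y^{(k)}$, $Z^{(k)}$ and $V^{(k)}$ have rank $N$ for every $k$, and $Y^{(1)}$ avoids any prescribed null set. In case (S) with $l \ge 2$, the array formed by the first $m-N$ entries of all $\vz_p^{(1)}$, all $\vg_p^{(1)}$, and all $\vu_p^{(1)}$ with $s<t$ also avoids any prescribed null set.
\end{Lemma}

\begin{proof}
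It suffices to prove the claims almost surely for standard Gaussian parameters.
\par
Let us start with the first layer. The vectors $\va_p$ at time $1$ are linearly independent. Suppose that the same holds for all $\va_p$ up to time $s$. By Lemma \ref{lem_cond} the corresponding $\vy_p$ have a joint density, and therefore the corresponding $\vz_p$ are almost surely linearly independent. For ReLU, this is seen by assigning a different active neuron to each column, which gives a nonzero polynomial minor on each admissible orthant. These $\vz_p$ are the middle blocks of the vectors $\va_p$ at times $2,...,s+1$, while the middle blocks vanish at time $1$. Hence, the $\va_p$ up to time $s+1$ are linearly independent. In higher layers $A^{(k)}$ contains $Z^{(k-1)}$ as a block, and the same argument applies. In particular, each $Y^{(k)}$ has a density given the lower layers.
\par
Next, we consider the $r$ vectors $\vv_{(i,t)}^{(l)}$. Given the forward pass they are polynomials in $(C,\vd)$, so it suffices to make them linearly independent for one choice. For $C=\ve_1\mathbf{1}^{T}$ and $\vd=\lambda\ve_1$ we have $\vv_{(i,t)}^{(l)}/\lambda \to \vf'(\vy_{(i,t)}^{(l)})$ as $\lambda \to \infty$. These limits are linearly independent, almost surely in case (S) and by assumption in case (R) with $M<r$. In case (R) with $M \ge r$, we take $\vd=\mathbf{0}$ and $C^{T}C=\lambda\Pi$, where $\Pi$ is the orthogonal projector onto the span of the $\vz_{(i,t)}^{(l)}$. Then, $\vv_{(i,t)}^{(l)}/\lambda \to \vz_{(i,t)}^{(l)}$.
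\par
Let $P^{(k)}$ be the orthogonal projector onto $\range(Z^{(k)})^{\perp}$. Notice that $\range(P^{(k-1)})$ placed in the first block and $\range(P^{(k)})$ placed in the middle block are orthogonal to each other and to $\range(A^{(k)})$. Let us condition on the forward pass and on all components of the parameters except
\begin{equation}
U^{(k)}P^{(k)} \ \ (1 \le k \le l) \qquad \text{and} \qquad W^{(k+1)}P^{(k)} \ \ (1 \le k<l)
\end{equation}
By Lemma \ref{lem_cond}(c), these matrices are independent and distributed as $\Xi P^{(k)}$.
\par
We now run \eqref{backward} from the top layer down. In a layer $k<l$ we first reveal the vectors $\vg_p^{(k)}$, starting with those at time $t$. Since $V^{(k+1)}$ has rank $N$, each of them is, given the past, a fixed vector plus a nondegenerate Gaussian vector in $\range(P^{(k)})$. Then, in any layer, we reveal the vectors $\vu_p^{(k)}$ with $s<t$ in order of decreasing time. By Lemma \ref{lem_cond}(b) applied to $(U^{(k)}P^{(k)})^{T}$, they have the same property as long as the columns of $V^{(k)}$ found so far are linearly independent. Therefore, each new column $\vv_p^{(k)}$ is Gaussian with covariance of rank at least $\rank(D_p^{(k)})-N \ge N$. Almost surely it lies outside the span of the at most $N-1$ earlier columns.
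\par
Finally, in case (S) the last $N$ rows of $Z^{(1)}$ almost surely form an invertible matrix. Hence, restriction to the first $m-N$ coordinates maps $\range(P^{(1)})$ onto $\R^{m-N}$. The restricted vectors $\vg_p^{(1)}$ and $\vu_p^{(1)}$ then have a joint density given $Z^{(1)}$, which itself has a density.
\end{proof}

From now on, a quantity without a superscript belongs to the first layer.

\section{Online Learning}

In this section the gradient comes from a single sequence, so that $r=1$ and $N=t$.

\subsection{Inversion in Closed Form}

\begin{Theorem} \label{thm_replay}
Let the network have LSTM cells, GRU cells, or simple cells with a real analytic activation satisfying $f'>0$, such as logistic, $\tanh$ or softplus. Let $t \le m$, while $n$, $M$, $l$, $s_0$ and the widths of the higher layers are arbitrary. Then, for any inputs and targets and for almost all parameters, $G$ has rank $t$ and \eqref{replay} holds for $s=1,...,t$. The input sequence is therefore computed from $G$ in $O(tm(n+m))$ operations.
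\end{Theorem}

\begin{proof}
Let $\hat{Z}=[\hz_0,...,\hz_{t-1}]$. By \eqref{factor} we have $G_w=VX^{T}$ and $[G_u,G_b]=V\hat{Z}^{T}$. If $V$ and $\hat{Z}$ have rank $t$, then the unknown factor $V$ cancels,
\begin{equation}
L^{T} = (\hat{Z}^{T})^{+}V^{+}VX^{T} = (X\hat{Z}^{+})^{T}
\label{cancel}
\end{equation}
so that $L\hat{Z}=X$, which is \eqref{replay}. The operation count follows by keeping $L$ in factored form. Since $\det(\hat{Z}^{T}\hat{Z})$ and $\det(V^{T}V)$ are analytic in the parameters, it remains to find a point where each of them is nonzero.
\par
In gated cells, let us set all parameters other than $\Theta^{(k)}$ to zero, except that $\vb'=\mathbf{1}$. The LSTM becomes $\vc_s=(\vc_{s-1}+\tanh\vy_s)/2$ with $\vz_s=(\tanh\vc_s)/2$. The GRU becomes $\vz_s-\vc=\text{sig}(\vy_s)\circ(\vz_{s-1}-\vc)$ with $\vc=\tanh(1)\mathbf{1}$. Hence, for every type of cell, entry $j$ of $\vz_s$ depends only on entries $j$ of $\vy_1,...,\vy_s$, and its derivative with respect to the last of them never vanishes.
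\par
In particular, the map from $\vy_s$ to $\vz_s$ is open. We can therefore choose $\vy_1,...,\vy_{t-1}$ one after another so that $\vz_1,...,\vz_{t-1}$ are linearly independent. This trajectory is realized by $W=0$, $\vb=\vy_1$ and any $U$ with $U\vz_{s-1}=\vy_s-\vb$ for $2 \le s<t$. Since $\vz_0=\mathbf{0}$, the matrix $\hat{Z}$ has rank $t$.
\par
For $V$ we use another point. Let $U$ be the shift, with $(U\vz)_j=z_{j+1}$ for $j<m$ and $(U\vz)_m=0$. Let $W^{(k)}=\ve_1\ve_1^{T}$ and $U^{(k)}=0$ for $k \ge 2$, let $C=\ve_1\ve_1^{T}$, and choose $\vd$ so that the first entry of $\res_t$ is nonzero. The loss now sees only neuron $1$ of the first layer. Entry $j$ of $\vy_s$ first reaches that neuron at time $s+j-1$, along a unique path. Hence, entry $j$ of $\vv_s$ vanishes for $j>t-s+1$ and is a product of nonzero factors for $j=t-s+1$. Since $t \le m$, the matrix $V$ has rank $t$.
\end{proof}

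Notice that \eqref{cancel} uses only the two rank conditions. Therefore, it also covers ReLU networks in case (R) of Lemma \ref{lem_rank}. It does not even require the weights to stay fixed along the sequence.

\begin{Corollary} \label{cor_run}
Let a logistic or $\tanh$ network with $m \ge 2t$ learn to predict its next input, so that $\vz_s^{*}=\vx_{s+1}$ and $s_0=1$. Suppose that the sequence is cut into known windows, that the states are carried between them, and that each window is followed by a step of truncated BPTT with a known learning rate $\alpha$. Then, for any sequence and almost all pairs of initial parameters and $\alpha$, the inputs $\vx_1,...,\vx_t$ can be computed from the initial and final parameters.
\end{Corollary}

\begin{proof}
The total change of $\Theta$ is $-\alpha VA^{T}$, where each column is computed with the parameters in force during its window. The matrices $V$ and $\hat{Z}$ are analytic in $\alpha$ and the initial parameters. For $\alpha=0$ they have rank $t$ almost everywhere by the proof of Lemma \ref{lem_rank}, with the last steps of the windows in the role of step $t$. Hence, \eqref{cancel} holds almost everywhere with the total change in place of $G$. We can then repeat the training run, because $\vx_{s+1}=L\hz_s$ supplies both the target at step $s$ and the next input.
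\end{proof}

\subsection{Sharpness of the Threshold}

\begin{Theorem} \label{thm_sharp}
Let the network have simple cells.
\begin{enumerate}
\item[(a)] Let $r=l=s_0=1$ and $M=m$, let $n$ be arbitrary, and let $f$ be as in Theorem \ref{thm_replay}. If $t>m$, then for almost all parameters and data there is a continuum of input sequences that, with suitable targets, produce the same $G$. If $t \ge m+n+1$, then almost every input sequence does so.
\item[(b)] Let $r$ be arbitrary, $n>m$ and $rt>m$. Then, for any parameters and data, there is a line of input mini-batches with the same targets and the same gradients of all parameters.
\end{enumerate}
\end{Theorem}

\begin{proof}
For (a), we may assume that $C$ is invertible. Given the inputs, \eqref{backward} shows that the targets and the matrices $V \in \R^{m \times t}$ are in one-to-one correspondence, through
\begin{equation}
\res_s = C^{-T}\left( D_s^{-1}\vv_s - U^{T}\vv_{s+1} \right), \qquad \vv_{t+1}=\mathbf{0}
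\label{targets}
\end{equation}
Also, $A$ has rank $\min(t,m+n+1)$ for almost all parameters and inputs. Indeed, as in Theorem \ref{thm_replay} we can take $W=0$ with $\vz_1,...,\vz_m$ linearly independent, and let the first $m+1$ inputs be zero and the following ones be $\ve_1,...,\ve_n$.
\par
If $t \ge m+n+1$, then $A$ has full row rank, and every matrix of the size of $G$ has the form $VA^{T}$. If $m<t<m+n+1$, then the analytic map from the data to $G$ goes from dimension $t(n+m)$ to the smaller dimension $m(n+m+1)$. It has constant rank near almost every point, so its fiber there is a manifold of positive dimension. Nearby points of the fiber have different inputs, because $A$ has full column rank, and so $G$ and the inputs determine $V$ and the targets.
\par
For (b), we take nonzero vectors with $W\vw=\mathbf{0}$ and $V\boldsymbol{\lambda}=\mathbf{0}$. Adding a multiple of $\vw\boldsymbol{\lambda}^{T}$ to $X$ changes neither the states, nor the matrices $V^{(k)}$, nor $G_w=VX^{T}$.
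\end{proof}

\subsection{Perturbation Effects}

Suppose that we only know an approximation $\tilde{G}$ of $G$. Notice that \eqref{replay} ignores a useful constraint: for $s<t$, the new state $\hz_s$ must again lie in the $t$-dimensional range of $\hat{Z}$. We use this constraint to remove the error of each step before it is passed on.
\par
Let $\tilde{Q}$ contain the leading $t$ right singular vectors of $\tilde{G}$. Let $\tilde{Q}_x$, $\tilde{Q}_z$ and $\tilde{q}^{T}$ be its first $n$ rows, last $m+1$ rows and last row, respectively. For $\xi,\omega \in \R^{t}$ we define
\begin{equation}
\tilde{h}(\xi) = \begin{bmatrix} \vf(\Theta\tilde{Q}\xi) \\ 1 \end{bmatrix}, \qquad
\tilde{F}(\xi,\omega) = \begin{bmatrix} \tilde{h}(\xi)-\tilde{Q}_z\omega \\ \tilde{q}^{T}\xi-1 \end{bmatrix}
\end{equation}
The \textit{corrected recursion} starts from $\tilde{\xi}_1=\tilde{Q}_z^{+}\hz_0$. For $s=1,...,t-1$ it forms
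\begin{equation}
\zeta = \left( \tilde{\xi}_s,\ \tilde{Q}_z^{+}\tilde{h}(\tilde{\xi}_s) \right), \qquad \zeta' = \zeta-\tilde{F}'(\zeta)^{+}\tilde{F}(\zeta)
\label{newton}
\end{equation}
and lets $\tilde{\xi}_{s+1}$ be the second half of $\zeta'$. It returns $\tilde{\vx}_s=\tilde{Q}_x\tilde{\xi}_s$.

\begin{Theorem} \label{thm_stable}
There is an absolute constant $c$ with the following property. Let $f$ be logistic or $\tanh$, $m \ge 5t$ and $\kappa \ge m+n$. Fix inputs with $\|\vx_s\| \le \kappa$ and any $\Theta_0$ with $\|\Theta_0\| \le \kappa$. Let $\Theta=\Theta_0+\nu\Xi$, where $\Xi$ is standard Gaussian and $1/\kappa \le \nu \le 1$. Then, outside an event of probability $1/\kappa$, the conditions
\begin{equation}
\sigma_t(A) \ge 1/\kappa \qquad \text{and} \qquad f'(y_{js}) \ge 1/\kappa \ \text{ for all entries of } Y
\label{conditions}
\end{equation}
imply the following. For every $G=VA^{T}$ of rank $t$ and every $\tilde{G}$ with $\eta=\|\tilde{G}-G\|/\sigma_t(G) \le \kappa^{-c}$, the corrected recursion satisfies
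\begin{equation}
\|\tilde{\vx}_s-\vx_s\| \le \kappa^{c}\eta \qquad \text{for } s=1,...,t
\end{equation}
\end{Theorem}

\begin{proof}
All constants hidden in $O(1)$ are absolute. We first show that, outside an event of probability $2\kappa^{-2}$, the conditions \eqref{conditions} imply that for all $s$ and all $\alpha,\beta \in \R^{t}$
\begin{equation}
\|Z\alpha+D_sY\beta\| \ge \kappa^{-O(1)}\|(\alpha,\beta)\| \qquad \text{whenever } \mathbf{1}^{T}\beta=0
\label{transversal}
\end{equation}
\par
Let $\Omega$ be the set of matrices $Y$ that satisfy \eqref{conditions} and have all $|y_{js}| \ge \kappa^{-6}$. Since $\Delta_s \ge \sigma_t(A)$, Lemma \ref{lem_cond}(b) shows that \eqref{conditions} holds with $Y \notin \Omega$ with probability at most $mt\kappa^{-4} \le \kappa^{-2}$. Let us partition $\R^{m \times t}$ into cubes of side $\kappa^{-c_1}$, for a sufficiently large constant $c_1$. On a cube that meets $\Omega$ we have $\sigma_t(A) \ge 1/2\kappa$ and $|y_{js}| \le 2\kappa$, while $f'(y_{js})$ and $|f''(y_{js})|$ lie in $[\mu,1]$ with $\mu=\kappa^{-O(1)}$. The logarithm of \eqref{density} has gradient at most $\kappa^{O(1)}$ there, with an exponent independent of $c_1$. Hence, the density varies by at most a factor of $2$ on the cube, and it suffices to consider $Y$ uniform on one such cube. The rows of $Y$ are then independent.
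\par
Let us fix $s$ and a unit vector $(\alpha,\beta)$ with $\mathbf{1}^{T}\beta=0$. Each entry of $Z\alpha+D_sY\beta$ is the function
\begin{equation}
\phi(y_1,...,y_t) = \sum_{q} \alpha_q f(y_q) + f'(y_s)\sum_{q}\beta_q y_q
\end{equation}
of the corresponding row of $Y$. Let $\tau=\mu/20\kappa^{2}$. There are three cases.
\begin{itemize}
\item If $|\alpha_q| \ge \tau\mu/2$ for some $q \ne s$, then $|\partial_q^{2}\phi| \ge \tau\mu^{2}/2$.
\item Otherwise, if $|\beta_q| \ge \tau$ for some $q \ne s$, then $|\partial_q\phi| \ge \tau\mu/2$.
\item Otherwise, $|\beta_s| \le t\tau$ and $|\alpha_s| \ge 1/2$, so that $|\partial_s\phi| \ge \mu/2-5\kappa^{2}\tau=\mu/4$.
\end{itemize}
If the $k$-th derivative of a function has modulus at least $\lambda$ on an interval, for $k=1$ or $2$, then the function has modulus at most $\epsilon$ on a set of length $O((\epsilon/\lambda)^{1/k})$. Therefore, for $\epsilon \le 1$, we have $\|Z\alpha+D_sY\beta\| \le 2\epsilon$ with probability at most $(\kappa^{O(1)}\sqrt{\epsilon})^{m}$. Since $\|[Z,D_sY]\| \le \kappa^{O(1)}$, a net of $(\kappa^{O(1)}/\epsilon)^{2t}$ such unit vectors controls all of them up to an error $\epsilon$. Using $2t \le 2m/5$, the minimum is below $\epsilon$ with probability at most $(\kappa^{O(1)}\epsilon^{1/10})^{m}$. Taking $\epsilon=\kappa^{-c_2}$ for a large constant $c_2$ and summing over $s$ we obtain \eqref{transversal}. Also, $\|\Xi\| \le \kappa^{3}$ except with probability $\kappa^{-2}$, so the total failure probability is at most $3\kappa^{-2} \le 1/\kappa$.
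\par
The rest of the proof is deterministic. The component of $\tilde{Q}$ orthogonal to $\range(A)$ has norm at most $\|\tilde{G}-G\|/\sigma_t(\tilde{G}) \le 2\eta$. Hence, $\range(A)$ has an orthonormal basis $Q$ with $\|\tilde{Q}-Q\| \le 3\eta$. Let us define $Q_z$ and $F$ using $Q$, and let $\xi_s=Q^{T}\va_s$ and $\zeta_s=(\xi_s,\xi_{s+1})$. Then, $F(\zeta_s)=0$. The Jacobian $F'(\zeta_s)$ maps the vector $(Q^{T}A\beta,Q^{T}A\gamma)$ to
\begin{equation}
\Big( D_sY\beta-\sum_{q \ge 2}\gamma_q\vz_{q-1};\ \ -\mathbf{1}^{T}\gamma;\ \ \mathbf{1}^{T}\beta \Big)
\end{equation}
Applying \eqref{transversal} to $\beta-(\mathbf{1}^{T}\beta)\ve_s$ shows that this image has norm at least $\kappa^{-O(1)}\|(\beta,\gamma)\|$. Since $\|A\| \le \kappa^{O(1)}$, the least singular value of $F'(\zeta_s)$ is at least $\kappa^{-O(1)}$. The case $\beta=0$ gives the same bound for $Q_z$.
\par
Therefore, there is $K=\kappa^{O(1)}$ such that the following hold for $\eta \le 1/9K^{6}$. First, $\|\tilde{F}(\zeta_s)\| \le K\eta$, the Jacobian $\tilde{F}'$ is $K$-Lipschitz, and its least singular value is at least $1/K$ within distance $K^{-2}$ of $\zeta_s$. Second, the errors $e_s=\|\tilde{\xi}_s-\xi_s\|$ satisfy $e_1 \le K\eta$, and the starting point in \eqref{newton} satisfies $\|\zeta-\zeta_s\| \le K(e_s+\eta)$.
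\par
Suppose that $e_s \le 2K^{2}\eta$. Then, $\|\zeta-\zeta_s\| \le 3K^{3}\eta \le \min(\sqrt{\eta},K^{-2})$, and
\begin{equation}
e_{s+1} \le \left\| \tilde{F}'(\zeta)^{+}\left( \tilde{F}'(\zeta)(\zeta-\zeta_s)-\tilde{F}(\zeta) \right) \right\| \le K\left( K\eta+K\|\zeta-\zeta_s\|^{2} \right) \le 2K^{2}\eta
\end{equation}
By induction this bound holds at every time step, and the claim follows from $\va_s=Q\xi_s$.
\end{proof}

Notice that $\sigma_t(G)$ can be computed from the gradient, and that it can be very small, for example when gradients vanish. The next result gives a setting where it is not, so that $O(\log\kappa)$ binary places of $G$ suffice.

\begin{Corollary}
In Theorem \ref{thm_stable}, let $l=s_0=1$, $M=m$, $\sigma_t(X) \ge 1/\kappa$ and $\sigma_m(C) \ge 1/\kappa$. Suppose that the entries of the targets carry independent Gaussian noise with standard deviation at least $1/\kappa$. Then, outside an event of probability $2/\kappa$, the second condition in \eqref{conditions} implies that $\|\tilde{\vx}_s-\vx_s\| \le \kappa^{c'}\|\tilde{G}-G\|$ whenever $\|\tilde{G}-G\| \le \kappa^{-c'}$, for an absolute constant $c'$.
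\end{Corollary}

\begin{proof}
We have $\sigma_t(A) \ge \sigma_t(X)$. The linear map \eqref{targets} has norm at most $\kappa^{O(1)}$. Hence, given $\Theta$, the matrix $V$ is Gaussian with covariance at least $\lambda^{2}I$, where $\lambda=\kappa^{-O(1)}$. Each column is within distance $\epsilon$ of the span of the others with probability at most $\epsilon/\lambda$. Therefore, $\sigma_t(V) \ge \epsilon/\sqrt{t}$ except with probability $t\epsilon/\lambda$. We take $\epsilon=\lambda/t\kappa$ and use $\sigma_t(G) \ge \sigma_t(V)\sigma_t(A)$.
\end{proof}

\section{Mini-Batch Learning}

When $r>1$ all sequences start from the same state, and \eqref{replay} fails at every step. The state $\vz_{p^-}$ now determines $\vx_p$ only modulo the differences of the first inputs. We will use the second layer to confine the new state to a small subspace as well, and then use the non-linearity to resolve it. The algorithms in this section use exact arithmetic, random numbers, evaluations of $f$ and $f^{-1}$, and eigenvalue problems of order at most $r+1$.

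\subsection{Separating the Time Steps}

Let $I_0$ be the set of the $r$ positions at time $1$, and let $I_p=I_0 \cup \{p\}$ for a later position $p$. For a set $I$ of positions, let $E(I)=\spn\{\va_q : q \in I\}$ and $S(I)=\spn\{\hz_q : q \in I\}$.

\begin{Lemma} \label{lem_slice}
Let $A^{(k)}$, $Z^{(k)}$ and $V^{(k)}$ have rank $N$ for $k=1,2$. Then, $E(I_0)$ and $S(I_0)$ can be computed from $G^{(1)}$ and $G^{(2)}$. If in addition the inputs that precede $p$ in its sequence are known, then we can compute vectors
\begin{equation}
\bar{\va} = \va_p+\sum_{q \in I_0}\beta_q\va_q, \qquad \bar{\vz} = \vz_p+\sum_{q \in I_0}\alpha_q\vz_q
\label{slice}
\end{equation}
with unknown coefficients satisfying $\mathbf{1}^{T}\alpha=\mathbf{1}^{T}\beta=0$, and hence also $E(I_p)$ and $S(I_p)$.
\end{Lemma}

\begin{proof}
The row space of $G^{(k)}$ is $\range(A^{(k)})$. The middle block of $A^{(k)}\gamma$ is $\sum_{q \notin I_0}\gamma_q\vz_{q^-}^{(k)}$, which determines $\gamma_q$ for all $q \notin I_0$. Hence, the vectors in the row space with zero middle block form $\spn\{\va_q^{(k)} : q \in I_0\}$. For $k=1$ this is $E(I_0)$, and for $k=2$ it becomes $S(I_0)$ after the middle block is deleted. Next, we find $\vz_{p^-}^{(k)}$ by forward propagation and select a vector in the row space with this middle block and last entry $1$. For $k=1$ it is $\bar{\va}$, and for $k=2$ its first block is $\bar{\vz}$.
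\end{proof}

We will also use simultaneous diagonalization \cite{Leurgans}. Suppose that we know the space of matrices $B\Lambda H^{T}$ with $\Lambda$ diagonal, where $B$ and $H$ have full column rank. Two random elements satisfy
\begin{equation}
\Psi_1\Psi_2^{+} = B\Lambda_1\Lambda_2^{-1}B^{+}
\label{jennrich}
\end{equation}
Almost surely the nonzero eigenvalues are simple, and their eigenvectors are the columns of $B$ up to order and scale. The scale is fixed if the last entry of each column is known to be $1$.

\subsection{Logistic and Hyperbolic Tangent Activations}

For these activations the forward equation is transcendental, but the backward equation \eqref{backward} is polynomial in the states. Indeed, $\vf'(\vy_p)=\pi(\hz_p,\hz_p)$ for the symmetric bilinear map
\begin{equation}
\pi\big((\vz;\lambda),(\vz';\lambda')\big) = \left\{ \begin{array}{ll} \lambda\lambda'\mathbf{1}-\vz\circ\vz' & \text{for } \tanh \\ (\lambda'\vz+\lambda\vz')/2-\vz\circ\vz' & \text{for logistic} \end{array} \right.
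\end{equation}
We extend $\pi$ linearly to symmetric matrices, so that $\pi(\hz\hz^{T})=\pi(\hz,\hz)$.

\begin{Theorem} \label{thm_smooth}
Let $f$ be logistic or $\tanh$, $l \ge 2$ and $m \ge (r+2)^{2}rt$. Fix any targets and any inputs whose first vectors $\vx_{(1,1)},...,\vx_{(r,1)}$ are affinely independent. Then, for almost all parameters, the $r$ sequences can be computed from $G^{(1)}$ and $G^{(2)}$ in polynomial time, each with its inputs in the correct order.
\end{Theorem}

\begin{proof}
By Lemma \ref{lem_rank}, the range of $G^{(k)}$ is spanned by all $\vv_q^{(k)}$, and the range of $G_u^{(1)}$ by the $\vv_q$ with $q \notin I_0$. Therefore, we can compute the space
\begin{equation}
\mathcal{H} = W^{(2)^{T}}\range(G^{(2)}) + U^{(1)^{T}}\range(G_u^{(1)})
\end{equation}
It is spanned by the vectors $\vg_q$ and the vectors $\vu_q$ at times before $t$. By the last claim of Lemma \ref{lem_rank}, these vectors form a basis.
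\par
Let $I$ be $I_0$ or $I_p$, and suppose that $S=S(I)$ is known. Let $\Phi$ be the linear map on $\text{Sym}^{2}(S) \otimes \mathcal{H}$ given by $\Phi(T \otimes \mathbf{h})=\pi(T)\circ\mathbf{h}$. We solve the linear problem
\begin{equation}
\Phi(\mathcal{T}) \in \range(G^{(1)})
\label{lifted}
\end{equation}
By \eqref{backward}, each tensor $\hz_q\hz_q^{T} \otimes (\vg_q+\vu_q)$ with $q \in I$ is a solution. We claim that these tensors span all solutions.
\par
In the bases formed by the true vectors, \eqref{lifted} can be written as
\begin{equation}
\sum_{q}\sum_{b,c \in I} \pi(\hz_b,\hz_c) \circ \left( T^{q}_{bc}\,\vg_q + \bar{T}^{q}_{bc}\,\vu_q \right) = \sum_{q}\gamma_q\,\pi(\hz_q,\hz_q)\circ(\vg_q+\vu_q)
\label{lifted2}
\end{equation}
where $T^{q}$ and $\bar{T}^{q}$ are symmetric, and $\bar{T}^{q}$ is absent at time $t$. The number of unknowns is at most $(r+1)(r+2)N+N \le m-N$. Row $j$ of \eqref{lifted2} states that a polynomial, which does not depend on $j$ and is linear in the unknowns, vanishes at the point formed by the $j$-th entries of the $\vz_q$, $\vg_q$ and $\vu_q$. A space of polynomials of dimension at most $m-N$ is mapped injectively by evaluation at almost every choice of $m-N$ points. Hence, by Lemma \ref{lem_rank}, any solution makes \eqref{lifted2} an identity in independent scalar variables $z_q$, $g_q$ and $u_q$.
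\par
Comparing the terms that contain $g_q$ and are quadratic in the variables $z$, we obtain
\begin{equation}
\sum_{b,c \in I} T^{q}_{bc}\,z_bz_c = \gamma_q z_q^{2}
\end{equation}
and the same holds for $\bar{T}^{q}$. If $q \notin I$, then $\gamma_q$, $T^{q}$ and $\bar{T}^{q}$ vanish. If $q \in I$, then the $(q,q)$ entry of both matrices is $\gamma_q$ and all other entries vanish. This proves the claim.
\par
Taking the last coordinate in one factor of each solution gives the span of the matrices $\hz_q(\vg_q+\vu_q)^{T}$ for $q \in I$. Then, \eqref{jennrich} gives the vectors $\hz_q$. Since $Y$ has rank $N$, the vector $\va_q$ is the only solution of $\Theta\va=\vf^{-1}(\vz_q)$ in $E(I)$, and its first block is $\vx_q$. We apply this procedure to $I_0$, and then to each $I_p$ in order of time, using Lemma \ref{lem_slice}. For $I_p$, the state $\vz_p$ is the one that does not belong to time $1$.
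\end{proof}

Affine independence requires $n \ge r-1$. A third layer removes this restriction, so that scalar time series are also covered.

\begin{Corollary}
If $l \ge 3$ and $n \le m$, then Theorem \ref{thm_smooth} holds for every mini-batch with distinct first inputs, using $G^{(2)}$ and $G^{(3)}$.
\end{Corollary}

\begin{proof}
Let us choose $\vw$ so that the numbers $\vw^{T}\vx_{(i,1)}$ are distinct. The functions $b \mapsto f(b+\vw^{T}\vx_{(i,1)})$ have disjoint sets of complex poles and are therefore linearly independent. Hence, the $r$ states $\vz_{(i,1)}$ are linearly independent for almost all $\Theta$. We fix such a $\Theta$ and apply Theorem \ref{thm_smooth} to layers $2,...,l$, which gives all $\vz_p$. Then, $W\vx_p=\vf^{-1}(\vz_p)-U\vz_{p^-}-\vb$ determines $\vx_p$, because almost every $W$ is injective.
\end{proof}

\subsection{ReLU Activation}

For ReLU the forward equation itself implies the polynomial identity $\vz\circ(\vz-\vy)=\mathbf{0}$. It involves only the small subspaces of Lemma \ref{lem_slice}, and therefore the cost of linearization is added to $rt$ instead of being multiplied by it.

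\begin{Theorem} \label{thm_relu}
Let $f$ be ReLU and $l \ge 2$. Fix any targets and any inputs whose first vectors are affinely independent. Consider the parameters that satisfy (R) in Lemma \ref{lem_rank} and the following conditions in the first layer.
\begin{enumerate}
\item[(i)] Every $\vy_p$ has at least $6r^{2}$ positive entries.
\item[(ii)] For all $i \ne j$, the pair $(\vy_{(i,1)},\vy_{(j,1)})$ has signs $(+,+)$ on at least $6r^{2}$ neurons and signs $(+,-)$ on at least $6r^{2}$ neurons.
\end{enumerate}
Then, for almost all such parameters, the $r$ sequences can be computed from $G^{(1)}$ and $G^{(2)}$ using $O(rtm(n+m+r^{3}))$ operations and one eigenvalue problem of order $r$.
\end{Theorem}

\begin{proof}
Let $A_1$, $Y_1$ and $Z_1$ contain the columns $\va_i$, $\vy_i$ and $\vz_i$ at time $1$, and let $\vn_i=\vz_i-\vy_i$. Let $\mathcal{Q}$ be the span of the $(3r^{2}-r)/2$ products
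\begin{equation}
\vz_i\circ\vz_j \ \ (i \le j) \qquad \text{and} \qquad \vz_i\circ\vn_j \ \ (i \ne j)
\label{products}
\end{equation}
Since $\vz_i\circ\vn_i=\mathbf{0}$, it contains every $\vz_i\circ\vy_j$. We claim that, for almost all admissible parameters, the products \eqref{products} are linearly independent, and for every $p \notin I_0$
\begin{equation}
|\vy_p|\circ\left( Z_1\alpha-D_pY_1\beta \right) \in \mathcal{Q} \ \text{ and } \ \mathbf{1}^{T}\alpha=\mathbf{1}^{T}\beta=0 \quad \Longrightarrow \quad \alpha=\beta=0
\label{unique}
\end{equation}
On a fixed orthant, each of these statements says that a matrix with entries polynomial in $Y$ is injective. By Lemma \ref{lem_rank}, it suffices to verify it at one point of the closed orthant. We will select at most $(3r^{2}-r)/2+2r \le 3r^{2}$ neurons, each from a set of at least $3r^{2}$ candidates, so they can be taken distinct. On a selected neuron we set the named entries of $Y$ to $\pm 1$ and all others to zero.
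\par
For $\vz_i\circ\vz_i$ we select a neuron where $\vy_i$ is positive. For the other products in \eqref{products} we select one where $(\vy_i,\vy_j)$ has signs $(+,+)$ or $(+,-)$, respectively. Each selected row contains its own product and otherwise only squares $\vz_i\circ\vz_i$, while the rows of the squares contain nothing else. Hence, the products are linearly independent. Moreover, $\vy_p$ vanishes on these rows, so a vector as in \eqref{unique} that lies in $\mathcal{Q}$ must be zero.
\par
Next, for each $i$ consider the classes of neurons where $(\vy_p,\vy_i)$ has signs $(+,+)$, $(+,-)$ and $(-,+)$. A neuron selected from these classes gives the equation $\alpha_i=\beta_i$, $\beta_i=0$ and $\alpha_i=0$, respectively. Let us call a class large if it has at least $3r^{2}$ neurons. If two classes are large, then we obtain $\alpha_i=\beta_i=0$. Otherwise, (i) applied to $\vy_p$ and $\vy_i$ shows that the only large class is $(+,+)$, so the signs of these vectors differ in fewer than $6r^{2}$ places. This happens for at most one $i$, because by (ii) the signs of $\vy_i$ and $\vy_j$ differ in at least $12r^{2}$ places. The coefficients with this remaining index vanish because $\mathbf{1}^{T}\alpha=\mathbf{1}^{T}\beta=0$. This proves the claim.
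\par
Let us now recover time step $1$. By Lemma \ref{lem_slice} we know $\range(Z_1)$ and $\range(A_1)$. Hence, we can solve the linear system $\diag(\Sigma-\Theta\Psi)=\mathbf{0}$ over all $\Sigma=Z_1PZ_1^{T}$ with $P$ symmetric and all $\Psi=A_1B^{T}Z_1^{T}$. It reads
\begin{equation}
\sum_{i,j}(P_{ij}-B_{ij})\,\vz_i\circ\vz_j + \sum_{i \ne j}B_{ij}\,\vz_i\circ\vn_j = \mathbf{0}
\end{equation}
which holds exactly when $B$ is diagonal and $P=B$. Therefore, $\Psi$ ranges over the span of the $\va_i\vz_i^{T}$, and \eqref{jennrich} gives $A_1$. From it we obtain $Y_1$, $Z_1$ and $\mathcal{Q}$.
\par
For a later position $p$, we take the vectors in \eqref{slice} and look for $\alpha$ and $\beta$ with zero sums such that
\begin{equation}
\vz\circ(\vz-\vy) \in \mathcal{Q}, \qquad \text{where } \vz=\bar{\vz}+Z_1\alpha \ \text{ and } \ \vy=\Theta\bar{\va}+Y_1\beta
\end{equation}
The terms that are quadratic in $(\alpha,\beta)$ belong to $\mathcal{Q}$, so this is a linear system. The true pair $(\vz_p,\vy_p)$ solves it. Expanding around this pair and using $2\vz_p-\vy_p=|\vy_p|$, we find that the homogeneous system is the one in \eqref{unique}. Hence, the solution is unique and $\va_p=\bar{\va}+A_1\beta$.
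\par
Finally, the row spaces and the forward propagation cost $O(Nm(n+m))$ operations, the first step costs $O(mr^{4})$, and each later step costs $O(mr^{3})$.
\end{proof}

\begin{Corollary} \label{cor_gauss}
Let a ReLU network with $l \ge 2$ and $M \ge r$ have independent $\mathcal{N}(0,\nu^{2})$ parameters, for any $\nu>0$. Let the first inputs be affinely independent, with norms at most $1$ and pairwise distances at least $\delta \in (0,1]$. If $m \ge c(rt+r^{2}/\delta)$, for a sufficiently large absolute constant $c$, then the mini-batch is recovered exactly with probability at least $1-2le^{-\delta m/c}$.
\end{Corollary}

\begin{proof}
We condition on the layers below layer $k$. By Lemma \ref{lem_cond}(a), every $\vy_p^{(k)}$ has the form $\Gamma\vw$ with $\vw \ne \mathbf{0}$, for one $m \times N$ standard Gaussian matrix $\Gamma$. Half-spaces through the origin of $\R^{N}$ have VC dimension $N$. By the uniform law of large numbers for such classes \cite{Anthony}, if $m \ge cN$, then all of these half-spaces contain at least $m/4$ rows of $\Gamma$, except with probability $e^{-m/c}$. This gives (R) and (i).
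\par
The angle $\theta$ between $(\vx_{(i,1)};1)$ and $(\vx_{(j,1)};1)$ satisfies $\sin\theta \ge \delta/2$. Hence, the neurons independently fall into each class in (ii) with probability at least $\min(\theta,\pi-\theta)/2\pi \ge \delta/4\pi$. The Chernoff bound and a union bound over the pairs give (ii), except with probability $e^{-\delta m/c}$.
\end{proof}

Notice that Corollary \ref{cor_gauss} places no upper bound on $n$. Therefore, by Theorem \ref{thm_sharp}(b), its width is optimal up to a constant factor when $t \ge r/\delta$.

\section{Conclusion}

In this paper we have shown that the common left factor of the weight, feedback and bias gradients makes BPTT invertible. A single sequence of up to $m$ steps is replayed by a closed form expression for smooth simple, LSTM and GRU cells, and for simple cells this length cannot be increased in general. Therefore, recurrence and gating do not by themselves hide the data behind a gradient. Also, we have shown how to keep errors from accumulating for logistic and $\tanh$ cells. Finally, we have recovered mini-batches in polynomial time at a width linear in the sequence length, which for ReLU networks and long sequences is optimal up to a constant.
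\par
Our results for mini-batches and gated cells assume exact arithmetic, and we have not carried out numerical experiments. In the future we would like to extend the perturbation bound to these cases, and to determine whether width $O(rt)$ also suffices for mini-batches with smooth activations.

\end{document}
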